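# Value Memory for Depth-Limited Fictitious Play in Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-limited fictitious play evaluates a value function at the current average strategy and best-responds as if the resulting values were fixed. We ask how long the algorithm should remember these values. Without memory, it can be almost maximally exploitable even though its value function is optimal. Averaging all past values fails as well. For running averages whose memory $m_t$ at iteration $t$ varies regularly, we prove that the algorithm solves every two-player zero-sum game if and only if $m_t\to\infty$ and $m_t/t\to0$. A single small game witnesses the necessity of both conditions. The convergence bound is explicit, tolerates vanishing errors, and applies to a class of nonsmooth saddle-point problems. For a given range of utilities, it depends on the game below the depth limit through one constant only. Finally, we show that this dependence is unavoidable: none of these memory schedules gives a convergence rate that is uniform over the bounded utility functions on one tree with 64 terminal histories.

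## 1. Introduction

Large games are usually solved by searching a small part of the tree and summarizing the rest by a value function. Under imperfect information, the values at the depth limit depend on the strategy used to get there, so they keep changing while the solver runs. Counterfactual regret minimization (CFR) is known to cope with this, which underlies several strong poker agents [2, 3, 4].

Much less is known about other solvers. Kovařík et al. [1] define a hierarchy of optimal value functions and ask which algorithms each level enables. One of their proposals is depth-limited fictitious play (DL-FP). It uses *naive best responses*, which ignore the effect that a change of strategy has on the values. They expect counterfactually optimal value functions to preserve the guarantees of fictitious play, and leave the analysis open.

We will see that no level of the hierarchy suffices. This suggests looking at how the algorithm uses the values. Should it respond to the latest ones, or to an average of those received so far? And how quickly should old values be forgotten?

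### 1.1. Outline and Contributions

In summary, this paper (1) characterizes the memory schedules with which DL-FP converges, (2) bounds its exploitability, and (3) shows that, unlike for CFR, any such bound must depend on what lies below the depth limit.

**Section 2** gives the background. **Section 3** defines the algorithm and presents the three results as Theorems 1–3. **Section 4** discusses related work. Proofs not given in the main text are in **Appendix A**.

### 1.2. Novelty of the Theoretical Contribution

Section 2 restates known facts in the form we need. Failure with short memory has known analogues in nonsmooth minimization (Section 4.1). To our knowledge, Theorems 1–3 are new. The main difficulty is that optimal values are discontinuous in the strategy and, with two players, are not the gradient of any common objective.

## 2. Depth-Limited Games

We use the conventions of [1]. Let $G$ be a finite two-player zero-sum game with perfect recall. A **trunk** is a set of non-terminal histories closed under parents and public states, and the rest of the game is the **bottom**. The histories just below the trunk are its **leaves**. For each player, they are partitioned into **leaf infosets**.

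The **range** of a trunk strategy lists the player's own reach probabilities of their leaf infosets. The two players' ranges form polytopes $X$ and $Y$. We represent a trunk profile by $z=(x,y)\in Z:=X\times Y$, and we average strategies by averaging ranges.

Let $F(x,y)$ be player 1's value of the game in which both trunk strategies are fixed. Define
$$D(z,z'):=F(x',y)-F(x,y'),\qquad \operatorname{gap}(z):=\max_{z'\in Z}D(z,z').$$
The **exploitability** of a trunk strategy is that of its best extension to the bottom. By the minimax theorem, the best extension of $x$ guarantees $\min_{y'}F(x,y')$. Hence $\operatorname{gap}(z)$ is the sum of the two players' exploitabilities.

A **value function** $\mathbf v$ assigns a number to each leaf, given a trunk profile. It is **reachably optimal** if each trunk profile has an extension with two properties at every leaf infoset of positive probability. First, $\mathbf v$ gives player 1's expected utilities under the extension. Second, the infoset's owner cannot gain by deviating in the bottom. The counterfactually and universally optimal value functions of [1] are special cases.

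The **output** of $\mathbf v$ at a trunk profile is the vector $w$ of counterfactual values of both players' leaf infosets,
$$w(I):=\sum_{h\in I}P_{-p}(h)\,\mathbf v_p(h).$$
Here $p$ owns $I$, $P_{-p}(h)$ is the contribution of chance and the opponent to the probability of $h$, and $\mathbf v_1=\mathbf v=-\mathbf v_2$. Unmarked norms are Euclidean.

**Definition 2.1 (Validity and coupling).** A vector $w$ is **$\epsilon$-valid** at $z$ if $D(z,z')\le w\cdot(z'-z)+\epsilon$ for all $z'\in Z$. The function $F$ is **$K$-coupled** if, for all $x,x',y,y'$,
$$|F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le K\|x-x'\|\,\|y-y'\|.$$

**Lemma 2.2 (Structure of optimal values).**

1. $F$ is concave in $x$, convex in $y$, and $K$-coupled for some finite $K$.
2. At a fully mixed trunk profile, the output of a reachably optimal value function is $0$-valid.
3. The norms of these outputs and the Lipschitz constant of $F$ are bounded in terms of the trunk and the largest absolute utility.

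## 3. Theory

We first add memory to DL-FP (Section 3.1) and state our characterization, which Table 1 summarizes. We then discuss its positive part (Section 3.2) and prove its negative part (Section 3.3). Finally, we rule out uniform rates (Section 3.4).

| Memory | Bounded | Unbounded and sublinear | Linear |
|---|---|---|---|
| Example | $m_t=1$ | $m_t=\sqrt t$ | $m_t=t$ |
| Solves every game? | no | yes | no |
| Reason for failure | values jump | – | values lag |

*Table 1: DL-FP with an optimal value function.*

### 3.1. Fictitious Play with Value Memory

A **schedule** is a real sequence with $m_1=1$ for which $m_t$ is nondecreasing and $m_t/t$ is nonincreasing.

**Definition 3.1 (DL-FP with memory).** Let $z_1$ be the uniform trunk profile and $g_0=0$. At iteration $t$, let $w_t$ be the output of $\mathbf v$ at $z_t$ and set
$$g_t=g_{t-1}+\frac{w_t-g_{t-1}}{m_t},\qquad b_t\in\operatorname*{argmax}_{b\in Z}\,g_t\cdot b,\qquad z_{t+1}=z_t+\frac{b_t-z_t}{t+1}. \tag{3.1}$$
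We take $b_t$ to be a pure profile and otherwise break ties arbitrarily.

For $m_t=1$, the profile $b_t$ consists of naive best responses, and we recover the proposal of [1]. For $m_t=t$, the vector $g_t$ is the plain average of all outputs. Every $z_t$ is fully mixed, so Lemma 2.2 applies throughout.

**Example 3.2 (Optimal values do not enable memoryless DL-FP).** Let $n\ge3$. In the trunk, player 1 either passes and receives $1-1/n$, or secretly picks a number $i\le n$. In the latter case, player 2 names a number in the bottom. Player 1 receives $1$ if the numbers agree and $0$ otherwise. Number $i$ is available through $i$ identical actions, and $N$ denotes the total number of player 1's actions.

Under $z_t$, the probability of $i$ multiplied by $t$ is $i/N$ plus an integer. There is thus a unique rarest number, and every optimal extension names it. That number appears to be worth $1$, so the naive best response never passes. Without passing, player 1 can guarantee at most $1/n$. Their exploitability is therefore at least $1-2/n-o(1)$, in a game with utilities in $[0,1]$.

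The following theorem says which schedules repair the algorithm. The game $G^*$ is constructed in Section 3.3.

**Theorem 1 (Characterization of convergent schedules).** *For any schedule, the following are equivalent.*

1. *We have $\operatorname{gap}(z_t)\to0$ for every game, trunk, reachably optimal value function, and tie-breaking.*
2. *We have $\operatorname{gap}(z_t)\to0$ in $G^*$ for some reachably optimal value function and some tie-breaking.*
3. *$m_t\to\infty$ and $m_t/t\to0$.*

The implication (1)⇒(2) is immediate, since reachably optimal value functions always exist [1].

### 3.2. Unbounded Sublinear Memory Is Sufficient

Denote $\mu_t:=\min\{m_t,\,t/m_t\}$, so that condition (3) reads $\mu_t\to\infty$. The next result does not require $F$ to come from a game.

**Theorem 2 (Convergence).** *Let $X,Y$ be compact convex subsets of Euclidean spaces, and let $Z=X\times Y$ have diameter at most $R$. Let $F:Z\to\mathbb R$ be concave-convex, $L$-Lipschitz, and $K$-coupled. Run (3.1) with any schedule from any $z_1\in Z$, assuming only that*

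- *$\|w_t\|\le L$ and $w_t$ is $\frac{LR\,m_t}{t\mu_t}$-valid at $z_t$;*
- *$b_t\in Z$ maximizes $g_t\cdot b$ up to an error of $LR/\mu_t$.*

*Then there is an absolute constant $C$ such that, whenever $\mu_T\ge3$,*
$$\operatorname{gap}(z_T)\le C\,\frac{LR+KR^2}{\sqrt{\log\log\mu_T}}.$$

Together with Lemma 2.2, this proves (3)⇒(1). In particular, $m_t=\sqrt t$ works in every game, at the cost of storing one additional vector.

The proof follows the gain promised by the naive best response,
$$\gamma_t:=\max_{b\in Z}\,g_t\cdot(b-z_t).$$
Because the memory is sublinear, $g_t$ remains nearly valid, so $\gamma_t$ approximately bounds the gap. In Example 3.2, the promised gain never materializes, because the values jump as soon as the player moves. We show that with unbounded memory it does materialize: its accumulated amount is, up to a small error, at most the line integral of the true values along the trajectory.

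We then replace a piece of the trajectory by its chord. This changes the integral by at most $2K$ times the area between them. Along the chord, concavity-convexity bounds the integral by the gain promised at its start. Since a Lipschitz curve is nearly straight at most scales, the promised gain has to decay.

### 3.3. Unbounded Sublinear Memory Is Necessary

We use two games. In both, no player ever observes an action of the opponent. A bar denotes the running average formed in the same way as $g_t$.

**Bounded memory.** In the trunk of the game $\Lambda$, player 1 picks $A\in\{-1,0,2\}$ and player 2 picks $B\in\{\pm1\}$. In the bottom, player 2 picks $\beta\in\{\pm1\}$. Player 1 receives
$$\beta A+B\left(\mathbf 1_{A\ne0}-\tfrac13\right).$$

**Proposition 3.3.** *If $m_t\le m^*$ for all $t$, then $\operatorname{gap}(z_t)\not\to0$ in $\Lambda$ for every reachably optimal value function.*

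*Proof.* Write $\xi=\mathbf EA$, $\upsilon=\mathbf EB$, and $q=\Pr[A\neq0]$. Then $F=-|\xi|+\upsilon(q-\frac13)$, and the gap is at least $|q-\frac13|+|\upsilon|/3$. Suppose that the gap tends to zero. Then $q_t\to\frac13$ and $\upsilon_t\to0$, hence $\bar\upsilon_t\to0$.

Since $t\xi_t\in\frac13+\mathbb Z$, we have $\xi_t\ne0$. Every optimal extension therefore plays $\beta_t=-\operatorname{sign}\xi_t$. The averaged value of action $A$ is $\bar\beta_tA+\bar\upsilon_t(\mathbf 1_{A\ne0}-\frac13)$.

From $\bar\beta_t-(1-1/m_t)\bar\beta_{t-1}=\pm1/m_t$, we get $|\bar\beta_t|\ge1/(2m^*)$ in at least one of any two consecutive iterations. In all sufficiently late such iterations, some nonzero action is strictly better than $A=0$. Thus $\liminf q_t\ge\frac12$, a contradiction. ∎

**Linear memory.** Fix $\kappa:=10^{-6}$ and let $\eta>0$. In the trunk of the game $\Gamma(\eta)$, the players pick bids $A,B\in\{\pm1,\pm2\}$. In the bottom, they pick signs $\alpha,\beta\in\{\pm1\}$. Player 1, who controls $A$ and $\alpha$, receives
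$$\beta A-\alpha B+\eta\alpha\beta-\kappa\mathbf 1_{|A|=2}+\kappa\mathbf 1_{|B|=2}.$$
We call the bids $\pm2$ *expensive* and the bids $\pm1$ *cheap*. Against a uniform cheap bid and a uniform sign, a player's utility is $-\kappa$ times their probability of bidding expensively. The game value is therefore $0$, and the gap is at least $\kappa$ times the sum of these two probabilities.

Let $\zeta_t:=(\mathbf EA,\mathbf EB)$ under $z_t$, and let $S_t:=t\zeta_t$. Then $S_1=0$ and $S_{t+1}=S_t+\pi_t$, where $\pi_t$ is the pair of bids in $b_t$. In particular, $S_t\in\mathbb Z^2$ is never zero twice in a row.

Let $c_t:=(\mathbf E\beta,\mathbf E\alpha)$ under the optimal extension of $z_t$, and let $J(a,b):=(b,-a)$. Optimality means that $c_t$ minimizes $c\mapsto c\cdot(\zeta_t+\eta Jc_t)$ over $[-1,1]^2$. As $c_t\cdot Jc_t=0$, this gives
$$\|\zeta_t+\eta Jc_t\|_1=-c_t\cdot\zeta_t. \tag{3.2}$$
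Moreover,
$$\|\zeta_t\|_\infty<\eta\quad\Longrightarrow\quad c_t=J\zeta_t/\eta. \tag{3.3}$$
Indeed, put $c^*=J\zeta_t/\eta$ and $d=\zeta_t+\eta Jc_t=\eta J(c_t-c^*)$. Then $-\|d\|_1=c_t\cdot d=c^*\cdot d$. Since $\|c^*\|_\infty<1$, this forces $d=0$.

Up to a term independent of the bid, player $p$'s averaged value of bidding $a$ is $(\bar c_t)_p\,a-\kappa\mathbf 1_{|a|=2}$. Hence
$$\bar c_t\cdot\pi_t\ge\|\bar c_t\|_1, \tag{3.4}$$
and some bid is expensive whenever $\|\bar c_t\|_\infty>\kappa$.

**Proposition 3.4.** *If $m_t\ge at$ for some $a>0$ and all $t$, then $\operatorname{gap}(z_t)\not\to0$ in $\Gamma(3)$ for every reachably optimal value function.*

*Proof.* Here (3.3) always applies, so $F$ equals $\mathbf EA\,\mathbf EB/3$ plus the bidding costs. Deviating to cheap bids shows that the gap is at least $\|\zeta_t\|_1/3$. It suffices to rule out $\zeta_t\to0$.

Let $Q_t:=\bar c_t\cdot S_t$. Using $c_{t+1}\cdot S_{t+1}=0$ and (3.4), we obtain
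$$Q_{t+1}\ge(1-1/m_{t+1})\,(Q_t+\|\bar c_t\|_1).$$
Since $Q_1=0$, every $Q_t$ is nonnegative. The vector $c_t$, and hence $\bar c_t$, is nonzero infinitely often, so $Q_t$ is eventually positive.

Also, $Q_t\le t\|\zeta_t\|_\infty\|\bar c_t\|_1$. If $\zeta_t\to0$, then for every $N$ we eventually have $Q_{t+1}\ge(1-\frac1{at})(1+\frac Nt)Q_t$. So $Q_t$ grows faster than any power of $t$, contradicting $Q_t\le4t$. ∎

Let $G^*$ be the game in which a public fair coin selects $\Lambda$ or $\Gamma(3)$. DL-FP runs independently in the two parts, and the gap is the average of their gaps. By monotonicity, a schedule that violates (3) satisfies the assumption of one of the two propositions. This proves (2)⇒(3) and completes the proof of Theorem 1.

### 3.4. No Schedule Gives a Uniform Rate

For fictitious play in the full game, the number of iterations needed for a given accuracy is bounded in terms of the tree and the range of utilities [5, 6]. For depth-limited CFR, the trunk and the range of utilities are enough [1, 2]. One might therefore hope to remove $K$ from Theorem 2. However, the games $\Gamma(\eta)$ with $\eta\le1$ share one tree with 64 terminal histories and have utilities in $[-6,6]$, and we have the following result.

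**Theorem 3 (No uniform rate).** *There is an absolute constant $c_0>0$ with the following property. For every schedule with $\mu_t\to\infty$ and every sufficiently large $T$, DL-FP in $\Gamma(m_T/T)$ satisfies*
$$\operatorname{gap}(z_{2T})\ge c_0$$
*for every reachably optimal value function and every tie-breaking.*

Informally, the optimal signs in this game swing across their whole range in about the time it takes to forget them. The resulting oscillation sustains itself and keeps making expensive bids look profitable. The remaining schedules do not converge in all games, by Theorem 1, and Appendix A.3 shows that they have no uniform rate on this tree either.

## 4. Discussion

### 4.1. Related Work

The closest work is [1], from which we take the framework, naive best responses, and memoryless DL-FP. ReBeL [4] experiments with a depth-limited variant of fictitious play, but proves its guarantees for CFR. The ingredients of Lemma 2.2 are concavity-convexity [7], the view of values as supergradients [4], and piecewise bilinearity [8].

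A second line of work extends Robinson's theorem [5] beyond bilinear games. Hofbauer and Sorin [9] treat concave-convex games with *true* best responses, which here would require optimizing through the value function. Their duality-gap argument is a precursor of Step 2 in our proof. Responding to a linearization gives the saddle-point Frank–Wolfe method [10]. Hough [11] proves its convergence for continuously differentiable monotone operators, settling a conjecture of Hammond; see also [12]. Optimal value functions do not have this smoothness, and Example 3.2 shows that the conclusion fails for them.

A third line concerns nonsmooth minimization. Frank–Wolfe with subgradients can fail [13], as can related methods with fixed momentum [14]. Example 3.2 and Proposition 3.3 are counterparts of these results in games. Lai, Lin, and Zhang [15] study momentum schedules as a remedy. Averaging gradients faster than the iterates is also the idea behind the stochastic Frank–Wolfe method of [16]. In minimization, the objective serves as a potential, and the coupling responsible for Proposition 3.4 and Theorem 3 is absent.

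Nonsmooth saddle-point problems can be solved by other projection-free algorithms [17], and we do not claim that DL-FP is faster than these. Two timescales also appear in fictitious play for stochastic games [18], although there the values move more *slowly* than the strategies. The flatness of Lipschitz curves at most scales, which we use in Step 4, is due to Dorronsoro and Jones [19, 20].

### 4.2. Conclusion

Whether DL-FP works is decided by its memory. With unbounded sublinear memory, the weakest notion of optimality in [1] is sufficient. With any other schedule, even the strongest is not. Our bound is far too slow to be a practical guarantee, and we do not claim that it is tight. We leave open whether each fixed game has a polynomial rate, and what happens for the alternating, optimistic variant used in [4].

## Appendix A. Proofs

### A.1. Proof of Lemma 2.2

(1) Write the bottom in sequence form. The players' realization plans satisfy $r_1,r_2\ge0$, $E_1r_1=(x,0)$, and $E_2r_2=(y,0)$. The utility is $r_1^\top Ur_2$, and the matrices $E_1,E_2,U$ are fixed. Dualizing player 2's problem gives
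$$F(x,y)=\max\{(y,0)\cdot q\;:\;E_1r_1=(x,0),\ r_1\ge0,\ E_2^\top q\le U^\top r_1\}.$$
Here $x$ appears only in the right-hand side and $y$ only in the objective, so $F$ is concave-convex.

In standard form, each basis is primal feasible on a polytope of ranges $x$ and dual feasible on a polytope of ranges $y$. On the product of these polytopes, $F$ is bilinear. Finitely many such products cover $Z$, which also makes $F$ continuous.

Let $K$ be the largest norm of these bilinear forms. Any rectangle $[x,x']\times[y,y']$ can be cut into a grid of rectangles, each lying in one product. Adding their mixed differences shows that $F$ is $K$-coupled.

(2) Let $\sigma$ be the optimal extension, and split the output by player as $w=(w^1,w^2)$. Since the trunk profile is fully mixed, each leaf infoset is either reachable or has counterfactual probability zero. In both cases, $w(I)$ is the best counterfactual value that its owner can obtain against $\sigma$.

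Letting the opponent keep their bottom strategy gives $F(x',y)\le w^1\cdot x'$ and $-F(x,y')\le w^2\cdot y'$. Hence $D(z,z')\le w\cdot z'$. Finally, $w\cdot z=0$, since it is the sum of the players' utilities under $\sigma$.

(3) Each $|w(I)|$ is at most $|I|$ times the largest absolute utility. Applying (2) with $z'=(x',y)$ and $z'=(x,y')$ bounds the Lipschitz constant on fully mixed profiles, which are dense in $Z$. ∎

### A.2. Proof of Theorem 2

Rescale so that $L=R=1$, which replaces $K$ by $KR/L$. Put $M:=1+K$ and $\mu:=\sqrt{\mu_T}$. All implicit constants below are absolute. As the gap is at most $2$, we may assume that $\mu$ exceeds a large absolute constant. Note that $\|g_t\|\le1$ and $0\le\gamma_t\le1$. The monotonicity of the schedule gives
$$\mu\le m_t\le t/\mu\qquad\text{for }T/\mu\le t\le T. \tag{A.1}$$

**Smoothing.** Let $U,V$ be independent, with smooth densities compactly supported in the relative interiors of $X,Y$. Replace $F(x,y)$ by
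$$\mathbf E\,F\big((1-\epsilon)x+\epsilon U,\ (1-\epsilon)y+\epsilon V\big).$$
This function is smooth, concave-convex, $1$-Lipschitz, and $K$-coupled. Keeping the run fixed, choose $\epsilon$ so small that the gap changes by at most $1/\mu$ and each $w_t$ in the range (A.1) is $2m_t/(t\mu)$-valid.

Let $H:=(\nabla_xF,-\nabla_yF)$, with gradients taken within the affine hulls. Denote by $\ell(z,z')$ the line integral of $H$ along the segment from $z$ to $z'$.

**Lemma A.1 (Line integrals).**

1. *Let $\varphi:[0,\delta]\to Z$ be piecewise smooth with speed at most $1$, and let $\chi$ traverse its chord at constant speed. Then*
$$\Big|\int H\cdot d\varphi-\ell(\varphi(0),\varphi(\delta))\Big|\le2K\int_0^\delta\|\varphi-\chi\|\le2K\delta^2.$$
2. *$|D(z,z')-\ell(z,z')|\le K\|z'-z\|^2$.*
3. *If $w$ is $\epsilon$-valid at $z$ and $0<\epsilon\le1$, then $\ell(z,z')\le w\cdot(z'-z)+M\sqrt\epsilon$.*

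*Proof.* (1) Coupling gives $\|\nabla_{xy}F\|\le K$, so the Jacobian $H'$ satisfies $\|H'-H'^\top\|\le2K$. For $\varphi_\lambda:=\chi+\lambda(\varphi-\chi)$, integration by parts yields
$$\frac d{d\lambda}\int H\cdot d\varphi_\lambda=\int_0^\delta\dot\varphi_\lambda^\top(H'-H'^\top)(\varphi-\chi).$$
It remains to use $\|\dot\varphi_\lambda\|\le1$ and integrate over $\lambda\in[0,1]$.

(2) With $\Delta=(\Delta_x,\Delta_y):=z'-z$, we have
$$D(z,z')=\int_0^1\big(\nabla_xF(x+\lambda\Delta_x,y)\cdot\Delta_x-\nabla_yF(x,y+\lambda\Delta_y)\cdot\Delta_y\big)\,d\lambda.$$
Moving both evaluation points to $z+\lambda\Delta$ changes the integrand by at most $2K\lambda\|\Delta_x\|\|\Delta_y\|$.

(3) By concavity-convexity, $H(z+\lambda\Delta)\cdot\Delta$ is nonincreasing in $\lambda$. Using (2), we get
$$\ell(z,z')\le\ell(z,z+\lambda\Delta)/\lambda\le w\cdot\Delta+\epsilon/\lambda+K\lambda.$$
Take $\lambda=\sqrt\epsilon$. ∎

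**Logarithmic time.** Extend $tz_t$ linearly between integers, where it has slope $b_{\lfloor t\rfloor}$. For $t=Te^a$, write $z(a):=z_t$, $g(a):=g_{\lfloor t\rfloor}$, and $\gamma(a):=\gamma_{\lfloor t\rfloor}$. Then $\dot z=b_{\lfloor t\rfloor}-z$, so $\|\dot z\|\le1$ and
$$z(a+\delta)-z(a)=(1-e^{-\delta})\,(b-z(a))\quad\text{for some }b\in Z. \tag{A.2}$$
Let $\Phi(a):=\int_0^aH\cdot dz$. This function is $1$-Lipschitz, and we write $\Phi_t$ for its value at iteration $t$. We work on $[-\tau,0]$, where $\tau:=\frac12\log\mu$.

**Step 1: the averaged values remain valid.** Let
$$e_t:=\max_{z'}\,[D(z_t,z')-g_t\cdot(z'-z_t)].$$
This expression is $O(1)$, convex in $g_t$, and $O(1)$-Lipschitz in $z_t$. In the range (A.1), we thus have
$$e_t\le\Big(1-\frac1{m_t}\Big)e_{t-1}+O(1/t)\le\Big(1-\frac1{m_t}\Big)e_{t-1}+\frac{O(1/\mu)}{m_t}.$$
Since $1/m_t\ge\mu/t$, the product of the factors $1-1/m_t$ over $(T/\mu,2T/\mu]$ is $e^{-\Omega(\mu)}$. Hence $g(a)$ is $O(1/\mu)$-valid at $z(a)$ throughout $[-\tau,0]$. In particular,
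$$\operatorname{gap}(z(a))\le\gamma(a)+O(1/\mu). \tag{A.3}$$

**Step 2: the promised gain materializes.** We claim that, for $-\tau\le a\le a'\le0$ with $a'-a\le\frac12$,
$$\int_a^{a'}\gamma\le\Phi(a')-\Phi(a)+O(M/\log\mu). \tag{A.4}$$

Let $s=\lfloor Te^a\rfloor$ and $s'=\lfloor Te^{a'}\rfloor\le2s$. Up to an error of $O(1/s)$, the integral equals $\sum\gamma_t/t$. Here and below, unmarked sums run over $s<t\le s'$.

Put $\rho:=\mu^{-1/4}$, and let $n$ be any of the $\Theta(\log\mu)$ powers of two in $[\rho^2m_s,\rho m_s]$. On $[s/2,s']$, we have $m_t=\Theta(m_s)$. Over $n$ consecutive iterations in this interval, $z_t$, $g_t$, and $\gamma_t$ change by $O(\rho)$, while $t$ and $m_t$ change by a factor of $1+O(\rho)$. Moreover, $m_t/(n\mu)=O(\rho)$.

Let $r_t:=w_t-g_{t-1}$. Let $d_t:=b_t-z_t$ for $s/2\le t\le s'$, and $d_t:=0$ otherwise. Define the past and future averages
$$d_t^-:=\frac1n\sum_{i=1}^{n}d_{t-i},\qquad d_t^+:=\frac1n\sum_{i=0}^{n-1}d_{t+i}.$$

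First, the validity of $w_t$ and the antisymmetry of $D$ give
$$D(z_{t-n},z_t)\ge w_t\cdot(z_t-z_{t-n})-\frac{2m_t}{t\mu}.$$
By Lemma A.1, the left side equals $\Phi_t-\Phi_{t-n}+O(Kn^2/t^2)$. We also have $z_t-z_{t-n}=\frac nt(d_t^-+O(\rho))$. Since each $b_{t-i}$ is nearly a best response to $g_{t-i}$, we have $g_{t-1}\cdot d_t^-=\gamma_t+O(\rho)$. Therefore
$$\frac tn(\Phi_t-\Phi_{t-n})\ge\gamma_t+r_t\cdot d_t^--O(M\rho). \tag{A.5}$$

Second, $b_t$ is nearly optimal at iteration $t$ and is available at iteration $t-n$. Hence
$$\gamma_t-\gamma_{t-n}\le d_t\cdot(g_t-g_{t-n})+O(n/t+1/\mu).$$
Substituting $g_t-g_{t-n}=\sum_{i=0}^{n-1}r_{t-i}/m_{t-i}$ gives
$$\frac{m_t}n(\gamma_t-\gamma_{t-n})\le d_t\cdot\frac1n\sum_{i=0}^{n-1}r_{t-i}+O(\rho). \tag{A.6}$$

Divide both inequalities by $t$ and sum them, noting that $\sum1/t\le1$.

- The left side of (A.5) telescopes to $\Phi_{s'}-\Phi_s+O(\rho)$.
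- On the left of (A.6), $(\gamma_t-\gamma_{t-n})/n$ is the increment of a moving average with values in $[0,1]$. Its weight $m_t/t$ is monotone and at most $1/\mu$. Summation by parts shows that the sum is $O(1/\mu)$.
- Reindexing turns the right side of (A.6) into $\sum r_t\cdot d_t^+/t+O(\rho)$.

Combining the results, we obtain
$$\sum\frac{\gamma_t}t\le\Phi_{s'}-\Phi_s+\sum\frac{r_t\cdot(d_t^+-d_t^-)}t+O(M\rho). \tag{A.7}$$

The map $d\mapsto d^+-d^-$ is a convolution. Its Fourier multiplier at $\omega\in[-\pi,\pi]$ has modulus
$$\Big|(1-e^{-in\omega})\frac1n\sum_{k=0}^{n-1}e^{ik\omega}\Big|=O\Big(\min\Big\{n|\omega|,\frac1{n|\omega|}\Big\}\Big).$$
These bounds sum to $O(1)$ over powers of two $n$, so the sum of the convolutions has norm $O(1)$ on $\ell^2$. The sequences $d$ and $(r_t)_{s<t\le s'}$ do not depend on $n$ and have $\ell^2$-norms $O(\sqrt s)$. By Cauchy–Schwarz, the last sum in (A.7), added over all admissible $n$, is $O(1)$. Averaging (A.7) over $n$ proves (A.4).

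**Step 3: the promised gain decays.** Fix $\delta\in(0,\frac12]$. We measure the deviation of the trajectory from its chord by
$$E_\delta(a):=\frac1\delta\int_0^1\|z(a+\lambda\delta)-(1-\lambda)z(a)-\lambda z(a+\delta)\|\,d\lambda.$$
Let $-\tau\le a\le-\delta$. Lemma A.1 and Step 1 give
$$\Phi(a+\delta)-\Phi(a)\le g(a)\cdot(z(a+\delta)-z(a))+2K\delta^2E_\delta(a)+O(M/\sqrt\mu).$$
Together with (A.2) and (A.4), this yields
$$\int_a^{a+\delta}\gamma\le(1-e^{-\delta})\gamma(a)+2K\delta^2E_\delta(a)+O(M/\log\mu).$$

Multiply by $e^a$ and integrate over $a\in[-\tau,-\delta]$. We compare the weights that $\gamma(u)$ receives on the two sides.

- For $u\in[-\tau+\delta,-\delta]$, both weights equal $e^u(1-e^{-\delta})$ and cancel.
- The interval $[-\tau,-\tau+\delta]$ contributes $O(\delta^2e^{-\tau})$.
- For $u\in[-\delta,0]$, only the left side has a weight. It equals $e^{-\delta}(1-e^u)$ and integrates to $\Theta(\delta^2)$.

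On the last interval, (A.3) gives $\gamma(u)\ge\operatorname{gap}(z_T)-O(\delta+1/\mu)$, because the gap is $2$-Lipschitz. Consequently,
$$\operatorname{gap}(z_T)=O\Big(\delta+\frac M{\delta^2\log\mu}+K\int_{-\tau}^{-\delta}e^aE_\delta(a)\,da\Big). \tag{A.8}$$

**Step 4: choosing the scale.** From now on, extend $z$ as a constant on each side of $[-\tau,0]$. We claim that every unit interval $I$ satisfies
$$\sum_{j\ge1}\int_IE_{2^{-j}}(a)^2\,da=O(1). \tag{A.9}$$
Only the values of $\dot z$ on $I+[0,1]$ matter, so set $\dot z$ to zero elsewhere. Its $L^2$-norm is then $O(1)$. For fixed $\lambda$, the vector in the definition of $E_\delta$, divided by $\delta$, is a convolution of $\dot z$. The multiplier has modulus
$$\frac{|e^{i\lambda\delta\omega}-(1-\lambda)-\lambda e^{i\delta\omega}|}{\delta|\omega|}=O\Big(\min\Big\{\delta|\omega|,\frac1{\delta|\omega|}\Big\}\Big).$$
The squares of these bounds sum to $O(1)$ over $\delta=2^{-j}$. Plancherel's theorem and Jensen's inequality in $\lambda$ give (A.9).

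Finally, average (A.8) over the $\Theta(\log\log\mu)$ values $\delta=2^{-j}$ between $(\log\mu)^{-1/3}$ and $(\log\mu)^{-1/6}$. The first two terms are $O(M(\log\mu)^{-1/6})$. By (A.9) and Cauchy–Schwarz, the average of $\int_IE_\delta$ is $O((\log\log\mu)^{-1/2})$ for each unit interval $I$. The weights $e^a$ are summable over these intervals, so $\operatorname{gap}(z_T)=O(M/\sqrt{\log\log\mu})$. ∎

### A.3. Proof of Theorem 3

We use the notation of Section 3.3, with $m:=m_T$ and $\eta:=m/T$. Take $T$ large enough that $m$ and $T/m$ both exceed a large absolute constant. For $T\le t\le2T$, both $m_t$ and $t\eta$ lie in $[m,2m]$.

Call an interval of iterations in $[T,2T]$ *quiet* if $\|\bar c_t\|_\infty\le2\kappa$ throughout it. We first show that quiet intervals have length $O(m)$.

**Step 1: quiet intervals stay near the origin.** Let $n:=\lceil m/1000\rceil$ and suppose that $[t,t+n]$ is quiet. For $t<k\le t+n$, we have $\|\zeta_k-\zeta_t\|_1\le8n/T\le0.01\eta$. Equation (3.2) at iteration $k$ therefore gives
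$$\|\zeta_t+\eta Jc_k\|_1\le-c_k\cdot\zeta_t+0.02\eta.$$
By convexity, the same holds for the average $\hat c$ of these $c_k$ with weights proportional to $1/m_k$.

We have $c_k/m_k=\bar c_k-\bar c_{k-1}+\bar c_{k-1}/m_k$, and the numbers $1/m_k$ sum to at least $1/2000$. Hence $\|\hat c\|_\infty\le8002\kappa\le0.01$. It follows that
$$\|\zeta_t\|_1-0.02\eta\le0.01\|\zeta_t\|_1+0.02\eta,$$
so $\|\zeta_t\|_1\le\eta/20$. Using (3.3), we conclude that
$$\|S_t\|_1\le m/10\qquad\text{and}\qquad c_t=JS_t/(t\eta) \tag{A.10}$$
hold on a quiet interval, except possibly in its last $n$ iterations.

**Step 2: the origin repels the iterates.** Consider an interval on which (A.10) holds, and define
$$V_t:=m^2\,\bar c_t\cdot\big(S_t+\tfrac14JS_t\big).$$
Then
$$|V_t|\le\tfrac54m^2\|\bar c_t\|_1\|S_t\|_\infty\le\tfrac18m^3\|\bar c_t\|_1\le m^3. \tag{A.11}$$
The update rules give
$$V_{t+1}=\Big(1-\frac1{m_{t+1}}\Big)\Big(V_t+m^2\,\bar c_t\cdot\big(\pi_t+\tfrac14J\pi_t\big)\Big)+\frac{m^2\|S_{t+1}\|^2}{4m_{t+1}(t+1)\eta}.$$
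By (3.4) and $\|\pi_t\|_\infty\le2$, we have $\bar c_t\cdot(\pi_t+\frac14J\pi_t)\ge\frac12\|\bar c_t\|_1$. Combined with (A.11), this yields
$$V_{t+1}-V_t\ge\tfrac14m^2\|\bar c_t\|_1+\tfrac1{16}\|S_{t+1}\|^2.$$

Put $\Delta:=V_{t+2}-V_t$. The integer vectors $S_{t+1}$ and $S_{t+2}$ are not both zero, so $\Delta\ge1/16$. Further, $m^2\|\bar c_t\|_1\le4\Delta$ and $\|S_t\|_\infty\le4\sqrt\Delta+2\le12\sqrt\Delta$. By (A.11), $|V_t|\le60\Delta^{3/2}$, and therefore
$$V_{t+2}-V_t=\Omega\big((1+|V_t|)^{2/3}\big).$$
Thus only $O(2^{j/3})$ iterations satisfy $2^j\le1+|V_t|<2^{j+1}$. Summing over $2^j\le1+m^3$ shows that the interval has length $O(m)$. By Step 1, so does every quiet interval.

**Step 3: expensive bids are frequent.** There is now an absolute constant $N$ such that any $\lceil Nm\rceil$ consecutive iterations in $[T,2T]$ include one with $\|\bar c_t\|_\infty>2\kappa$. Each coordinate of $\bar c_t$ changes by at most $2/m$ per iteration. Hence $\|\bar c\|_\infty>\kappa$ during the following $\lfloor\kappa m/2\rfloor$ iterations, and each of them contains an expensive bid.

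Splitting $[T,2T)$ into blocks of length $\lceil Nm\rceil+\lceil m\rceil$, we find $\Omega(T)$ expensive bids. Under $z_{2T}$, the two probabilities of bidding expensively thus sum to $\Omega(1)$, and the gap is at least $\kappa$ times this sum. ∎

**Remark A.2 (The remaining schedules).** Schedules with $\mu_t\not\to\infty$ also fail on this tree with utilities in $[-6,6]$. For linear memory, use $\Gamma(3)$ with its utilities halved, which does not affect the run.

For bounded memory, embed $\Lambda$ as follows. Duplicate the action $A=0$, duplicate both values of $B$, and give player 1 a bottom action that does not affect utilities. Then $t\xi_t\in\frac14+\mathbb Z$ is still never zero, and the rest of the proof of Proposition 3.3 is unchanged.
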